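# Existence of Optimal Policies for Minimizing Risk Models and Monotone Utilities in Discounted Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

We study discounted Markov decision processes with finite action sets and a bounded countable reward set. The criterion is the probability (risk) that the total discounted reward is at most a target or, more generally, the expectation of a nondecreasing utility of that reward. Wu and Lin left open whether the minimal risk is attained on an infinite horizon. For a finite state space we prove the following. (i) One deterministic stationary policy, depending on the state and the residual target, is optimal for all states and targets. (ii) A nondecreasing utility, with any set of discontinuities, has an optimal policy in every model if and only if it satisfies an explicit local condition at each point where it is not right continuous. (iii) A given model has optimal policies for all nondecreasing utilities if and only if it has them for finitely many test utilities. For a countable state space and any discount factor, we give a model in which no policy is optimal at any target whose optimal risk lies strictly between 0 and 1.

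## 1. INTRODUCTION

Let $\Gamma=(S,A,W,P,\beta)$ be a Markov decision process in discrete time. It has a countable state space $S$, finite nonempty action sets $A(i)$, a bounded countable reward set $W\subset\mathbb R$, and a discount factor $\beta\in(0,1)$. We number the stages from $0$ and write $X_n,\Delta_n,R_n$ for the state, action and reward at stage $n$. Given the past,

$$P(X_{n+1}=j,\ R_n=r\mid X_n=i,\ \Delta_n=a)=p^a_{ijr}. \tag{1}$$

Put $B_n=\sum_{k<n}\beta^kR_k$ and $B=\lim_n B_n$. The risk of a policy $\pi$ at the initial state $i$ and target $x$, and the optimal risk, are

$$F^\pi(i,x)=P_i^\pi(B\le x),\qquad F^*(i,x)=\inf_\pi F^\pi(i,x). \tag{2}$$

Minimizing the risk is the case $u=I_{(x,\infty)}$ of the problem

$$\text{maximize } E_i^\pi u(B),\qquad u:\mathbb R\to\mathbb R\text{ nondecreasing}. \tag{3}$$

We ask when the optima in (2) and (3) are attained.

Problem (2) was studied by White [2] and by Bouakiz and Kebir [3]. Wu and Lin [1] proved that optimal policies exist on a finite horizon. They also showed that, on an infinite horizon, a policy attaining the minimum in the optimality equation need not be optimal. This invalidated the existence proof given for finite models in [2]. Their Theorem 7 yields an optimal policy when each state has an action that attains this minimum for all targets at once, and their Remark 6 poses the general question. Ohtsubo and Toyonaga [4, 5] later gave further sufficient conditions.

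For problem (3), compactness of the space of policies (Schäl [6]) gives existence when $u$ is upper semicontinuous, which for a nondecreasing function means right continuous. The utility in (2) is not right continuous. Bäuerle and Rieder [7] develop dynamic programming for continuous utilities. The discounted theory of Ávila Pires et al. [8] assumes Lipschitz continuity, and they treat $I_{(0,\infty)}$ on a finite horizon. Bertrand et al. [9] obtain optimal policies for piecewise constant utilities, and $\varepsilon$-optimal policies for piecewise Lipschitz ones, by means of finite automata. That method relies on there being finitely many relevant residual targets, as happens for rational data with $1/\beta$ an integer.

This paper answers the question of [1]: existence always holds for finite $S$ and can fail for countable $S$. For finite $S$ it goes on to determine exactly which nondecreasing utilities always have optimal policies. No semicontinuity, ergodicity or arithmetic assumption is made.

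Several tools come from earlier work. The largest reward that can be guaranteed, and a policy guaranteeing it, appear in Brázdil et al. [11]. Our components are the end components of de Alfaro [12]. Verifying optimality through the limit of the value martingale is the method of Dubins and Savage [13]. Lemma 2 is a controlled relative of the description in [10] of the atoms of $B$ for finite Markov chains.

Section 2 normalizes the rewards and describes certain paths that end exactly on the target. Section 3 solves (2) for finite $S$ and treats several targets. Section 4 contains the main result, Theorem 2, which characterizes the utilities, and Theorem 3, which characterizes the models. Section 5 gives the counterexample for countable $S$.

## 2. DEFINITIONS AND PRELIMINARY TREATMENT

A history of length $n$ is a value of $(X_0,\Delta_0,R_0,\dots,X_n)$, and $\mathcal F_n$ is the $\sigma$-field generated by this vector. A policy assigns a distribution on the admissible actions to each history.

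Histories in [1] record the residual targets $x_n=\beta^{-n}(x-B_n)$ instead of the rewards. Since $R_n=x_n-\beta x_{n+1}$, the two descriptions are equivalent for a fixed initial target, and they give the same $F^*$. A Borel map $\delta$ on $S\times\mathbb R$ with $\delta(i,x)\in A(i)$ defines the deterministic stationary policy $\delta^\infty$, which takes $\Delta_n=\delta(X_n,x_n)$.

There are countably many histories. Drawing an action for each of them in advance represents any policy as a mixture of deterministic policies. Hence the supremum in (3) may be taken over deterministic policies. If it is attained, it is attained by a deterministic policy.

We use convergence and optional stopping for bounded martingales, together with two theorems of Lévy [17].

- *Zero–one law.* For each event $H$ determined by the path, $P(H\mid\mathcal F_n)\to I_H$ almost surely.
- *Conditional Borel–Cantelli lemma.* Almost surely, the events of an adapted sequence occur infinitely often exactly when their one-step conditional probabilities have infinite sum.

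**In Sections 2–4, $S$ is finite.** The reward set may be infinite.

A *pair* is an $(i,a)$ with $a\in A(i)$. Its *outcomes* are the $(j,r)$ with $p^a_{ijr}>0$, and such states $j$ are its *successors*. By the contraction principle there is a unique $L\in\mathbb R^S$ with

$$L(i)=\max_{a\in A(i)}\ \inf\{r+\beta L(j):p^a_{ijr}>0\}. \tag{4}$$

Let $f(i)$ attain the maximum, and let $f^\infty$ be the policy that always uses $f$. Define

$$d(i,j,r)=r+\beta L(j)-L(i),\qquad D_n=d(X_n,X_{n+1},R_n),$$

$$G_n=\sum_{k\ge0}\beta^kD_{n+k},\qquad G=G_0,\qquad c_n=B_n+\beta^nL(X_n).$$

We call $c_n$ the *secured amount*. Fix $M>0$ with $|d(i,j,r)|\le(1-\beta)M$ for all $i,j\in S$ and $r\in W$. Telescoping gives

$$c_{n+1}=c_n+\beta^nD_n,\qquad B=c_n+\beta^nG_n,\qquad |G_n|\le M. \tag{5}$$

For a target $x$, the *deficit* $y_n=x_n-L(X_n)=\beta^{-n}(x-c_n)$ satisfies

$$y_{n+1}=(y_n-D_n)/\beta,\qquad B-x=\beta^n(G_n-y_n). \tag{6}$$

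**LEMMA 1.** (i) *Every outcome of $(i,f(i))$ has $d\ge0$. In particular, $G\ge0$ under $f^\infty$.*

(ii) *For each $\varepsilon>0$ there is $\rho(\varepsilon)>0$ such that $P_i^\pi(G<\varepsilon)\ge\rho(\varepsilon)$ for all $i$ and $\pi$.*

*Proof.* Part (i) follows from (4). Also by (4), each pair has an outcome with $d<(1-\beta)\varepsilon/2$. Select one for each pair, and let $q>0$ be the least of their probabilities. Choose $m\ge1$ with $M\beta^m\le\varepsilon/2$. Under any policy, the first $m$ outcomes are selected ones with probability at least $q^m$, and then $G<\varepsilon$. ∎

For a nonempty set $K$ of pairs, let $S_K$ be the set of their states. We call $K$ a *component* if all successors of its pairs lie in $S_K$ and the resulting directed graph on $S_K$ is strongly connected. A pair is *flat* if $d=0$ for all its outcomes. A component is flat if all its pairs are. A policy can stay in a flat component indefinitely without changing the secured amount.

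**LEMMA 2.** *Fix a policy, an initial state and a target $x$. Let $K$ be the random set of pairs used infinitely often. The following hold almost surely.*

(i) *Each pair in $K$ produces each of its outcomes infinitely often, and $K$ is a component.*

(ii) *If $B=x$ and $\liminf_n y_n\ge0$, then $K$ is flat and $y_n=0$ for all large $n$.*

*Proof.* (i) The first assertion is the conditional Borel–Cantelli lemma, applied to the countably many combinations of a pair and an outcome. It implies that successors of pairs in $K$ lie in $S_K$. From some stage on, the path uses only pairs in $K$ and visits every state of $S_K$ infinitely often. This gives strong connectivity.

(ii) On $\{B=x\}$ we have $P(B=x\mid\mathcal F_n)\to1$ almost surely. If $y_n\ge\varepsilon$, then (6) and Lemma 1(ii) give

$$P(B=x\mid\mathcal F_n)\le P(G_n\ge\varepsilon\mid\mathcal F_n)\le1-\rho(\varepsilon).$$

Hence $\limsup_n y_n\le0$ almost surely on $\{B=x\}$.

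Under the hypothesis of (ii) it follows that $y_n\to0$, and so $D_n=y_n-\beta y_{n+1}\to0$. By (i), a nonflat pair in $K$ would produce one fixed nonzero value of $D_n$ infinitely often. Thus $K$ is flat, and $y_{n+1}=y_n/\beta$ for all large $n$. Since $y_n\to0$, these $y_n$ are zero. ∎

## 3. FIXED TARGET MODEL

Section 4 requires a version of (2) that gives partial credit for meeting the target exactly. For $\lambda\in[0,1]$ put

$$\varphi_\lambda=I_{(0,\infty)}+\lambda I_{\{0\}},\qquad V_\lambda(i,y)=\sup_\pi E_i^\pi\varphi_\lambda(G-y).$$

Then $F^*(i,x)=1-V_0(i,x-L(i))$. Continuation policies can be chosen separately after each first outcome, so

$$V_\lambda(i,y)=\max_{a\in A(i)}V_\lambda(i,y,a),\qquad V_\lambda(i,y,a):=\sum_{j,r}p^a_{ijr}V_\lambda\Big(j,\frac{y-d(i,j,r)}{\beta}\Big). \tag{7}$$

An action attaining the maximum is *conserving* at $(i,y)$. By Lemma 1(i) and (5),

$$V_\lambda(i,y)=1\ \ (y<0),\qquad V_\lambda(i,0)\ge\lambda,\qquad V_\lambda(i,y)=0\ \ (y>M). \tag{8}$$

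Let $Z=\{i:V_\lambda(i,0)>\lambda\}$.

**LEMMA 3.** *There are an ordering $i_1,\dots,i_m$ of $Z$ and actions $a_l$, conserving at $(i_l,0)$, such that each $(i_l,a_l)$ is nonflat or has a successor outside $\{i_l,\dots,i_m\}$.*

*Proof.* It suffices to show that every nonempty $Z'\subset Z$ contains a state $i$ with an action $a$, conserving at $(i,0)$, such that $(i,a)$ is nonflat or has a successor outside $Z'$. The ordering is then obtained by removing such states one at a time.

Suppose that this fails for $Z'$. Choose $\gamma>0$ no larger than any of the numbers $V_\lambda(i,0)-\lambda$, or any of the positive numbers $V_\lambda(i,0)-V_\lambda(i,0,a)$, with $i\in Z'$.

Start a deterministic policy at $i\in Z'$ with $y_0=0$, and let $\tau$ be the first stage at which its action is not conserving. For $n\le\tau$ we have $X_n\in Z'$ and $y_n=0$. Thus $V_\lambda(X_{n\wedge\tau},0)$ is a bounded martingale. Call its limit $Y$.

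On $\{\tau<\infty\}$ the conditional expected payoff at stage $\tau$ is at most $V_\lambda(X_\tau,0,\Delta_\tau)\le Y-\gamma$. On $\{\tau=\infty\}$ we have $G=0$, and the payoff is $\lambda\le Y-\gamma$. So every deterministic policy earns at most $EY-\gamma=V_\lambda(i,0)-\gamma$. This contradicts the definition of $V_\lambda$. ∎

**THEOREM 1.** *Let $S$ be finite and $\lambda\in[0,1]$. There is a deterministic stationary policy $\delta^\infty$ that maximizes $E_i^\pi\varphi_\lambda(B-x)$ for all $i\in S$ and $x\in\mathbb R$. For $\lambda=0$ it satisfies $F^{\delta^\infty}=F^*$.*

*Proof.* Order each $A(i)$, write $y=x-L(i)$, and define

$$\delta(i,x)=\begin{cases} f(i), & y<0,\ \text{ or } y=0\text{ and } i\notin Z,\\ a_l, & y=0\text{ and } i=i_l,\\ \text{the first conserving action at }(i,y), & y>0.\end{cases} \tag{9}$$

The functions $V_\lambda(i,\cdot,a)$ are monotone, so $\delta$ is Borel. By Lemma 1(i) and (8), the action in the first line is conserving, as are the others. Hence under $\delta^\infty$ the process $V_\lambda(X_n,y_n)$ is a bounded martingale. Its limit $Y$ has mean $V_\lambda(i,y_0)$, so it suffices to prove that

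$$Y\le\varphi_\lambda(B-x)\quad\text{almost surely}. \tag{10}$$

This is clear if $B>x$. If $B<x$, then $y_n\to+\infty$ by (6), and $Y=0$ by (8).

Let $B=x$, so that $G_n=y_n$ for all $n$. If some $y_n$ were negative, then $f$ would be used from that stage on, giving $G_n\ge0>y_n$. Thus all $y_n\ge0$. By Lemma 2, eventually $y_n=0$, and the pairs used infinitely often form a flat component $K$.

Suppose that $S_K\subset Z$, and take the least $l$ with $i_l\in S_K$. Then $(i_l,a_l)\in K$. This pair is flat and has all its successors in $S_K\subset\{i_l,\dots,i_m\}$, contrary to Lemma 3. Hence a state outside $Z$ is visited infinitely often with deficit $0$. Therefore $Y=\lambda$, which proves (10). ∎

*Remark 1.* The proof works for every Borel choice of conserving actions on $\{x>L(i)\}$. The failure exhibited in [1, Example 2] is thus removed by using $f$ below $L$ and choosing suitably at the $|S|$ points $(i,L(i))$.

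The next result concerns simultaneous percentile requirements. These were studied for average rewards in [14].

**COROLLARY 1.** *Let $S$ be finite, $i\in S$, and $x^1<\dots<x^k$. The set of $\alpha\in\mathbb R^k$ for which some policy satisfies $P_i^\pi(B\le x^l)\le\alpha_l$ for all $l$ is closed. In particular, the minimum of one risk subject to feasible upper bounds on the others is attained.*

*Proof.* Choose $N$ such that $2M\beta^N$ is smaller than every gap between targets. After a history $h$ of length $N$, the total $B$ lies in $[c_N-M\beta^N,c_N+M\beta^N]$. This interval contains at most one target. For every other target, the event $\{B\le x^l\}$ is decided by $h$.

After $h$, switch to the policy of Theorem 1 for the target in the interval, or to $f^\infty$ if there is none. This increases none of the risks. The resulting risk vector is $\sum_hP_i^\pi(h)w(h)$, where $w(h)\in[0,1]^k$ does not depend on $\pi$.

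The first $N$ decision rules range over a compact product of simplices. Each $P_i^\pi(h)$ is continuous on this product and is bounded by the product of the transition probabilities along $h$. These bounds have sum at most $(\max_j|A(j)|)^N$. The risk vectors therefore form a compact set. The set in the statement is the sum of this set and $[0,\infty)^k$, so it is closed. ∎

## 4. GENERAL UTILITY MODEL

Let $u:\mathbb R\to\mathbb R$ be nondecreasing. A policy is *$u$-optimal* if it solves (3) for every initial state. The set

$$J(u)=\{z:u(z+)>u(z)\}$$

is countable, but it may be dense. For $z\in J(u)$ and $t>0$ define

$$\kappa_z=\frac{u(z)-u(z-)}{u(z+)-u(z)},\qquad g_z(t)=u(z+t)-u(z+),\qquad \ell_z(t)=u(z-)-u(z-t).$$

The functions $g_z$ and $\ell_z$ measure the gain and the loss near $z$ once the jump is removed. They are nonnegative and nondecreasing, and they tend to $0$ as $t\downarrow0$.

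**Condition (U).** For every $z\in J(u)$, $C>0$ and $\theta>\kappa_z$, there are arbitrarily small $t>0$ with

$$\ell_z(Ct)\le\theta\,g_z(t). \tag{11}$$

We shall show that (U) is exactly the condition for existence. Put $U_n(i,c)=\sup_\pi E_i^\pi u(c+\beta^nG)$. This function is nondecreasing in $c$, and

$$U_n(i,c)=\max_{a\in A(i)}\sum_{j,r}p^a_{ijr}\,U_{n+1}\big(j,c+\beta^nd(i,j,r)\big), \tag{12}$$

$$U_n(i,c)\le u(c+M\beta^n). \tag{13}$$

For $z\in J(u)$, let $\bar u_z(t)$ equal $u(z-)$, $u(z)$ or $u(z+)$ according as $t<0$, $t=0$ or $t>0$. Put $v_z(j)=\sup_\pi E_j^\pi\bar u_z(G)$.

For a component $K$, let $Q_K$ be the transition matrix on $S_K$ obtained by choosing uniformly among the actions of $K$ at each state. It is irreducible. Each sequence $Q_K^k(j,j')$, $k\ge0$, vanishes off one residue class modulo the period and has a positive limit along that class. Consequently

$$q_K:=\inf\{Q_K^k(j,j'):k\ge0,\ j,j'\in S_K,\ Q_K^k(j,j')>0\}>0. \tag{14}$$

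**LEMMA 4.** *Let $z\in J(u)$ and let $K$ be a flat component.*

(i) *The supremum $v_z(j)$ is attained. It has the same value $v_z(K)\ge u(z)$ for all $j\in S_K$.*

(ii) *The vectors $e_n(j)=U_n(j,z)-v_z(K)$, $j\in S_K$, tend to $0$ and satisfy $e_n\ge Q_K^ke_{n+k}\ge0$ for all $n,k\ge0$.*

*Proof.* (i) We have $\bar u_z=u(z-)+(u(z+)-u(z-))\varphi_\lambda$ for a suitable $\lambda\in[0,1)$. Theorem 1 gives attainment, and (8) gives $v_z\ge u(z)$. By (7) and flatness, $v_z\ge Q_Kv_z$ on $S_K$. The set on which $v_z$ takes its minimum over $S_K$ is therefore closed under $Q_K$, and so it is all of $S_K$.

(ii) From $u(z+\beta^nG)\le\bar u_z(G)+g_z(M\beta^n)$ we get $\limsup_n e_n(j)\le0$. Bounded convergence under a policy attaining $v_z(j)$ gives $\liminf_n e_n(j)\ge0$. By (12), $e_n\ge Q_Ke_{n+1}$. Iterating gives $e_n\ge Q_K^ke_{n+k}$, and letting $k\to\infty$ gives $e_n\ge0$. ∎

The next lemma reduces the existence problem to the flat components.

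**LEMMA 5.** *Suppose that for every $z\in J(u)$, flat component $K$, state $j\in S_K$ and $n\ge0$, some policy $\pi$ satisfies*

$$E_j^\pi u(z+\beta^nG)\ge v_z(K). \tag{15}$$

*Then there is a deterministic $u$-optimal policy.*

*Proof.* For a history $h$ of length $n$, with last state $j$ and secured amount $c(h)$, write $U(h)=U_n(j,c(h))$. Call $h$ *solved* if the supremum defining $U(h)$ is attained. Since $f^\infty$ earns at least $u(c(h))$,

$$U(h)\le u(c(h))\quad\Longrightarrow\quad h\text{ is solved}. \tag{16}$$

Let $\pi^\circ$ be a deterministic policy that always attains the maximum in (12). Fix the initial state, and let $P$ and $E$ refer to $\pi^\circ$. Let $h_n$ be the history at stage $n$, and let $\tau$ be the first $n$ for which $h_n$ is solved. The process $U(h_n)$ is a bounded martingale. By (5) and (13), $U(h_n)\le u(B+2M\beta^n)$, so its limit $Y$ is at most $u(B+)$. We shall prove that

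$$P(B=z,\ \tau=\infty)=0\qquad\text{for every }z\in J(u). \tag{17}$$

As $J(u)$ is countable, (17) gives $Y\le u(B)$ almost surely on $\{\tau=\infty\}$. Follow $\pi^\circ$ until $\tau$, and then switch to a policy attaining $U(h_\tau)$. By optional stopping, this earns

$$E[U(h_\tau);\tau<\infty]+E[u(B);\tau=\infty]\ \ge\ E[U(h_\tau);\tau<\infty]+E[Y;\tau=\infty]=U(h_0).$$

So (17) implies the lemma, with a deterministic policy obtained as in Section 2.

To prove (17), fix $z\in J(u)$ and measure deficits from the target $z$. For a set $K$ of pairs and $N\ge0$, let $H_{K,N}$ be the event that $B=z$ and only pairs in $K$ are used from stage $N$ on. Discard the null set on which Lemma 2 fails or the zero–one law fails for one of these countably many events.

Suppose that a remaining path has $B=z$ and $\tau=\infty$. Let $K$ be its set of infinitely often used pairs, and choose $N$ so that the path lies in $H_{K,N}$. Along this path,

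$$\eta_n:=1-P(H_{K,N}\mid h_n)\longrightarrow0.$$

For $n\ge N$, call an extension $h$ of $h_n$ *likely* if $P(h\mid h_n)>\eta_n$. A likely history is compatible with $H_{K,N}$. Hence the pair that $\pi^\circ$ uses after it belongs to $K$. If its length is $n+k$, then $|c(h)-z|\le M\beta^{n+k}$, and (13) gives

$$U(h)\le u(z+2M\beta^{n+k}). \tag{18}$$

Write $W(i,a,j)=\{r:p^a_{ijr}>0\}$. We reach a contradiction in three steps. The first is needed only when $W$ is infinite.

*Step 1. For $(i,a)\in K$, every nonempty $W(i,a,j)$ has a largest element.*

Otherwise, take $r_0<r_1<r_2<\cdots$ in such a set. Put $\varepsilon=(r_1-r_0)/2$ and choose $m\ge1$ with $2M\beta^m\le\varepsilon$. Define

$$b=|S|\max_{i'}|A(i')|,\qquad \nu_m=1,\qquad \nu_k=b(\nu_{k+1}+1)\quad(1\le k<m),$$

and let $\gamma=\min\{r_l-r_{l-1}:1\le l\le \nu_1\}$. In every nonempty $W(i',a',j')$ select a reward within $\gamma$ of the supremum. Let $q>0$ be the least probability among the selected outcomes and the outcomes $(j,r_0),\dots,(j,r_{\nu_1})$ of $(i,a)$.

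Consider any $n\ge N$ at which the path uses $(i,a)$ and $\eta_n<\min\{q^m,q\rho(\varepsilon)\}$. Let $h^l$ be the extension of $h_n$ by the outcome $(j,r_l)$. If $c(h^0)\le z-\varepsilon\beta^n$, then Lemma 1(ii) gives $P(B<z\mid h^0)\ge\rho(\varepsilon)$. This would force $\eta_n\ge q\rho(\varepsilon)$, which is false. Therefore

$$c(h^1)=c(h^0)+2\varepsilon\beta^n>z+\varepsilon\beta^n. \tag{19}$$

We claim that for $1\le k\le m$ there are $\nu_k$ extensions of $h_n$ of length $n+k$ with these properties:

- they have the same last state;
- their secured amounts differ pairwise by at least $\gamma\beta^n$;
- each has conditional probability at least $q^k$ and value at least $U(h^1)$.

For $k=1$ take $h^1,\dots,h^{\nu_1}$. Suppose that the claim holds for some $k<m$, with common last state $i'$. Let $h$ belong to the family, and let $a'$ be the action of $\pi^\circ$ after $h$. By (12) and monotonicity, some successor $j'$ satisfies

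$$U(h)\le U_{n+k+1}\big(j',\,c(h)+\beta^{n+k}d(i',j',\bar r)\big),\qquad \bar r=\sup W(i',a',j'). \tag{20}$$

By the pigeonhole principle, $\nu_{k+1}+1$ members share the same $(a',j')$. Remove from these the member $h^-$ with the least secured amount. Extend each of the other $\nu_{k+1}$ members by the selected outcome for $(i',a',j')$. Each extension has secured amount at least

$$c(h^-)+\gamma\beta^n+\beta^{n+k}\big(d(i',j',\bar r)-\gamma\big)\ \ge\ c(h^-)+\beta^{n+k}d(i',j',\bar r).$$

By (20) for $h^-$, its value is at least $U(h^-)\ge U(h^1)$. The differences between secured amounts are unchanged, and each probability is multiplied by at least $q$. This proves the claim.

The history obtained for $k=m$ is likely. By (18) and (19),

$$U(h^1)\le u(z+2M\beta^{n+m})\le u(c(h^1)),$$

so $h^1$ is solved by (16). This holds at every sufficiently late use of $(i,a)$. By Lemma 2(i), the path takes the outcome $(j,r_1)$ at infinitely many such uses. This contradicts $\tau=\infty$.

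*Step 2. We have $\liminf_n y_n\ge0$.*

Otherwise $y_n\le-\varepsilon$ infinitely often, for some $\varepsilon>0$. Choose $m\ge1$ with $2M\beta^m\le\varepsilon$. By Step 1, the outcomes $(j,\max W(i,a,j))$ exist for all $(i,a)\in K$ and all successors $j$. Let $q>0$ be their least probability. Take $n\ge N$ with $y_n\le-\varepsilon$ and $\eta_n<q^m$.

After a likely history the pair used belongs to $K$. By (12) and monotonicity, one of the outcomes just listed leads to a history whose value is at least as large. Starting from $h_n$, we can repeat this $m$ times, since every history so obtained has conditional probability at least $q^m$ and is therefore likely. Now (18) gives

$$U(h_n)\le u(z+2M\beta^{n+m})\le u(z+\varepsilon\beta^n)\le u(c_n).$$

Thus $h_n$ is solved, a contradiction.

*Step 3. Some $h_n$ is solved.*

By Step 2 and Lemma 2(ii), $K$ is flat and $c_n=z$ for all large $n$. Take such an $n\ge N$ with $\eta_n<q_K$, and put $j=X_n$. With $e_n$ as in Lemma 4, let

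$$s=\sup\{e_{n+k}(j'):k\ge0,\ Q_K^k(j,j')>0\}.$$

Lemma 4(ii) and (14) give $0\le s<\infty$ and $e_n(j)\ge q_Ks$.

Condition on $h_n$, and let $\sigma\ge n$ be the first stage at which a pair outside $K$ is used. Then $P(\sigma<\infty\mid h_n)\le\eta_n$. For $n\le n+k\le\sigma$ we have $c_{n+k}=z$, $X_{n+k}\in S_K$ and $Q_K^k(j,X_{n+k})>0$. At these stages the martingale $U(h_{n+k})-v_z(K)$ equals $e_{n+k}(X_{n+k})$. It is thus at most $s$ at stage $\sigma$, and it tends to $0$ on $\{\sigma=\infty\}$. Optional stopping yields

$$q_Ks\le e_n(j)\le\eta_ns.$$

Hence $s=0$ and $U(h_n)=v_z(K)$. By hypothesis (15), $h_n$ is solved. This contradicts $\tau=\infty$ and proves (17). ∎

We can now prove the main result.

**THEOREM 2.** *Let $\beta\in(0,1)$ and let $u:\mathbb R\to\mathbb R$ be nondecreasing. The following are equivalent.*

(i) *The function $u$ satisfies* (U).

(ii) *Every model with finite state space and discount factor $\beta$ has a deterministic $u$-optimal policy.*

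(iii) *Every model with discount factor $\beta$, two states, at most two actions per state and at most three reward values has a $u$-optimal policy.*

*Proof.* (i) ⇒ (ii). We verify (15). Fix $z$, $K$ and $n$. If $v_z(K)=u(z)$, it suffices to stay in $K$ forever.

Suppose that $v_z(K)>u(z)$. For each $j\in S_K$, take a policy $\pi_j$ attaining $v_z(j)$, and write $P_j,E_j$ for its law and expectation from $j$. The inequality $E_j\bar u_z(G)>u(z)$ says that

$$P_j(G>0)>\kappa_zP_j(G<0).$$

As $S_K$ is finite, there are $\theta>\kappa_z$ and $\varepsilon>0$ such that

$$P_j(G\ge\varepsilon)\ge\theta P_j(G<0),\qquad j\in S_K. \tag{21}$$

Apply (U) with $C=M/(\varepsilon\beta)$ to obtain $t\in(0,\varepsilon\beta^n]$ satisfying (11). Choose $m\ge n$ with $\varepsilon\beta^{m+1}<t\le\varepsilon\beta^m$. Then $M\beta^m<Ct$, so

$$\ell_z(M\beta^m)\le\ell_z(Ct)\le\theta g_z(t)\le\theta g_z(\varepsilon\beta^m). \tag{22}$$

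Monotonicity of $u$, together with (21) and (22), gives for every $j\in S_K$

$$E_ju(z+\beta^mG)\ \ge\ v_z(K)+P_j(G\ge\varepsilon)\,g_z(\varepsilon\beta^m)-P_j(G<0)\,\ell_z(M\beta^m)\ \ge\ v_z(K).$$

Use pairs of $K$ for $m-n$ stages, and then use $\pi_j$ from the state $j$ reached. This policy satisfies (15), and Lemma 5 gives (ii).

(ii) ⇒ (iii) is immediate.

(iii) ⇒ (i). Suppose that (U) fails. Then there are $z\in J(u)$, $C>0$, $\theta>\kappa_z$ and $t_0>0$ with

$$\ell_z(Ct)>\theta g_z(t),\qquad 0<t\le t_0. \tag{23}$$

Put $p=\theta/(1+\theta)$ and $r=(1-\beta)z$. Let state 2 be absorbing with reward $r$. Give state 1 two actions:

- *Wait* pays $r$ and stays in state 1.
- *Gamble* moves to state 2. It pays $r+t_0$ with probability $p$ and $r-Ct_0$ otherwise.

Start in state 1, and let $v=pu(z+)+(1-p)u(z-)$. Waiting forever earns $u(z)$, which is less than $v$ because $\theta>\kappa_z$. Gambling at stage $n$ earns

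$$v+(1-p)\big[\theta g_z(\beta^nt_0)-\ell_z(C\beta^nt_0)\big].$$

By (23) these numbers are less than $v$, and they tend to $v$. Every policy is a mixture of these countably many alternatives. So the supremum is $v$, and no policy attains it. ∎

*Remark 2.* Condition (U) does not involve $\beta$. It is vacuous for right continuous $u$, which is the classical case. It also holds if $u$ is constant on some interval $(z-\varepsilon,z)$ for each $z\in J(u)$. This covers every nondecreasing function with finitely many steps, whatever its values at the jumps.

**EXAMPLE 1.** For $\alpha,\gamma>0$ let

$$u(t)=-|t|^\alpha\quad(t\le0),\qquad u(t)=1+t^\gamma\quad(t>0).$$

Here $\kappa_0=0$, $\ell_0(t)=t^\alpha$ and $g_0(t)=t^\gamma$. Optimal policies exist in all finite state models if and only if $\alpha>\gamma$. In particular, existence can fail for the criterion $E B-P(B\le0)$, although it always holds for each of the two terms separately.

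**EXAMPLE 2.** Let the target be an unobserved random variable $T$, independent of the process. Minimizing $P(B\le T)$ is problem (3) with $u(t)=P(T<t)$. The minimum is attained in all finite state models if and only if, for every atom $z$ of $T$ and all $C,\theta>0$, there are arbitrarily small $t>0$ with

$$P(z-Ct\le T<z)\le\theta\,P(z<T<z+t).$$

*Remark 3.* In the two-state model of the proof, only waiting minimizes the risk for $z-Ct_0\le x<z$, and only gambling does so for $z+\beta t_0\le x<z+t_0$. The condition of [1, Theorem 7] therefore fails, while Theorem 1 applies. Indefinite postponement is also a known obstruction for discounted costs under reachability constraints [15].

We next fix the model and let the utility vary. For $j\in S$ define the test utility

$$u_j(t)=I_{(L(j),\infty)}(t)+\min\{t-L(j),0\}.$$

**THEOREM 3.** *For a model with finite state space, the following are equivalent.*

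(i) *Every nondecreasing $u$ has a deterministic $u$-optimal policy.*

(ii) *For each state $j$ of a flat component, $\sup_\pi E_j^\pi u_j(B)$ is attained.*

(iii) *For each state $j$ of a flat component, some policy satisfies both $P_j^\pi(B\le L(j))=F^*(j,L(j))$ and $P_j^\pi(B<L(j))=0$.*

*Proof.* (i) ⇒ (ii) is immediate.

(ii) ⇒ (iii). Let $j\in S_K$ with $K$ flat. We have

$$E_j^\pi u_j(B)=P_j^\pi(G>0)+E_j^\pi\min\{G,0\}\le V_0(j,0). \tag{24}$$

By Lemma 4(i), applied to $I_{(0,\infty)}$, the function $V_0(\cdot,0)$ is constant on $S_K$ and is attained. Staying in $K$ for $n$ stages and then maximizing the probability of $G_n>0$ earns at least $V_0(j,0)-M\beta^n$. So the supremum in (ii) equals $V_0(j,0)$. A policy attaining it gives equality in (24). It therefore has $P_j^\pi(G>0)=V_0(j,0)$ and $P_j^\pi(G<0)=0$, which is (iii).

(iii) ⇒ (i). Let $z\in J(u)$ and $j\in S_K$ with $K$ flat. Since $\bar u_z\le u(z)+(u(z+)-u(z))I_{(0,\infty)}$, the policy in (iii) satisfies, for every $n$,

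$$E_j^\pi u(z+\beta^nG)\ \ge\ u(z)+(u(z+)-u(z))V_0(j,0)\ \ge\ v_z(K).$$

Lemma 5 now applies. ∎

**COROLLARY 2.** *If $S$ is finite and there is no flat component, then every nondecreasing utility has a deterministic optimal policy. This holds, for example, if every pair has two outcomes with the same successor and different rewards.*

*Proof.* Condition (iii) of Theorem 3 is vacuous. In the example, the two outcomes have different values of $d$, so no pair is flat. ∎

## 5. COUNTABLE STATE MODEL

We return to countable $S$. If $W=\{0,1\}$ and $x=0$, problem (2) is a reachability problem, and it is classical that such problems need not have optimal policies on a countable state space (see [16]). The following theorem shows that failure is not confined to exceptional targets or to discontinuities of $F^*$.

**THEOREM 4.** *Let $\beta\in(0,1)$, let $m\ge(1-\beta)/\beta$ be an integer, and put $\bar x=m/(1-\beta)$. There is a countable model with $W=\{0,\dots,m\}$, at most $m+1$ actions per state, and a state $0$ such that*

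$$F^*(0,x)=\begin{cases}0,&x<0,\\ 1-e^{-x},&0\le x<\bar x,\\ 1,&x\ge\bar x,\end{cases} \tag{25}$$

*and $F^\pi(0,x)>F^*(0,x)$ for every policy $\pi$ and every $x\in[0,\bar x)$. For $\beta\ge1/2$, two actions and the rewards $0,1$ suffice.*

*Proof.* Let $S=\{0,1,2,\dots\}\cup\{\partial\}$, where $\partial$ is absorbing with reward $0$. In state $n$ the actions are $a=0,\dots,m$. With probability $\exp(-a\beta^n)$, action $a$ pays $a$ and moves to $n+1$. Otherwise it pays $0$ and moves to $\partial$.

Start in state $0$. Since $0\le B\le\bar x$, the first and last lines of (25) hold. Under every policy,

$$Y_n=e^{B_n}I_{\{X_n\ne\partial\}}$$

is a bounded nonnegative martingale with $Y_0=1$.

Let $0\le x<\bar x$ and $\tau=\inf\{n:B_n>x\}$. Then $\{B>x\}=\{\tau<\infty\}$. On this event $R_{\tau-1}>0$, so $X_\tau\ne\partial$ and $Y_\tau>e^x$. Optional stopping gives $E[Y_\tau;\tau<\infty]\le1$. Hence

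$$P_0^\pi(B>x)<e^{-x}\qquad\text{for every }\pi. \tag{26}$$

For $t\in[0,\bar x]$ and $a=\min\{m,\lfloor t\rfloor\}$, the number $(t-a)/\beta$ again lies in $[0,\bar x]$, because $1/\beta\le\bar x$. Iterating shows that the finite sums $s=\sum_{n<N}a_n\beta^n$, with $a_n\in\{0,\dots,m\}$, are dense in $[0,\bar x]$.

Taking the actions $a_0,\dots,a_{N-1}$ and then action $0$ gives $B=s$ with probability $e^{-s}$. Letting $s\downarrow x$ through such sums with $s>x$ shows that the bound in (26) is the supremum. This proves (25), and (26) shows that it is never attained on $[0,\bar x)$. ∎

*Remark 4.* Theorems 1 and 4 answer the question in [1, Remark 6]. Theorem 4 also shows that finiteness of $S$ cannot be dropped from Theorem 2. We do not characterize the individual countable models that have optimal policies.
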